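# The Transition at $g=1$ in the Eigenvalue Distribution of Products of $g$-Toeplitz Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an integer $g\ge 2$, products of $g$-Toeplitz matrices $T_{n,g}(f)=[\hat f(r-gs)]_{r,s=0}^{n-1}$ have their eigenvalues clustered at zero, whereas $g=1$ is governed by Szegő-type theorems. The Fourier integral over $(-\pi,\pi]$ defines $T_{n,g}(f)$ for every real $g\ge1$, and we ask where the change takes place. We prove that all products with symbols analytic on $[-\pi,\pi]$, periodic or not, are clustered at zero if and only if $n(g_n-1)^2\log n\to\infty$. When this condition fails, adding almost any complex constant to the symbols gives a product that is not clustered at zero. For the symbol $1$ and $n^{-1}\ll g_n-1\ll(n\log n)^{-1/2}$, the eigenvalues equidistribute on the unit circle. For $g_n\to1$, clustering holds uniformly over the unit ball of $L^\infty$ if and only if $n(g_n-1)^2\to\infty$, now without the logarithm. The criterion for analytic symbols is extended to block and multilevel matrices.

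**AMS SC:** 15A18, 15B05, 47B35, 65F15.

## 1. Introduction

Let $\mathbb T=(-\pi,\pi]$ and $f\in L^\infty(\mathbb T)$. Put

$$\hat f(\xi)=\frac1{2\pi}\int_{-\pi}^{\pi}f(t)e^{-i\xi t}\,dt,\qquad T_{n,g}(f)=\big[\hat f(r-gs)\big]_{r,s=0}^{n-1}.\tag{1.1}$$

For integer $g$ this is the $g$-Toeplitz matrix generated by $f$. Such matrices occur in multigrid methods, subdivision schemes and wavelet analysis, and their singular values were described in [10].

The eigenvalues behave very differently for $g=1$ and for $g\ge2$. When $g=1$, Serra-Capizzano, Sesana and Strouse [16] showed that $\{T_{n,1}(f_1)T_{n,1}(f_2)\}$ is distributed as $f_1f_2$ if the symbols are bounded and their product is real. Serra-Capizzano and Sesana [15] proved clustering at zero for negative $g$ and bounded symbols, and conjectured it for $g\geq2$ and Wiener symbols. Ngondiep treated $g\ge2$ for a real bounded symbol in [8], and for products in [9], under an additional hypothesis on the Cesàro means of the symbols. The distribution function in [9] is $\theta_gf_1f_2$, where $\theta_1=1$ and $\theta_g=0$ for $g\ge2$.

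Nothing in (1.1) requires $g$ to be an integer. The matrix is the finite section of the operator $v(t)\mapsto f(t)v(gt)$, and it depends continuously on $g$. The simplest example is

$$T_{n,g}(1)=[\operatorname{sinc}(r-gs)]_{r,s=0}^{n-1},\qquad \operatorname{sinc}x=\frac{\sin\pi x}{\pi x},$$

the transpose of the matrix that resamples a band-limited signal with step $g$. So we may ask: *where does the factor $\theta_g$ drop from $1$ to $0$?*

The entries begin to differ from those of a Toeplitz matrix when $g-1$ is of order $1/n$, and one might expect the collapse to occur there. It occurs much later. For a real sequence $g=g_n\ge1$ we obtain the following.

1. For analytic symbols, clustering at zero is governed by $\tau_n=n(g_n-1)^2\log n$. It holds for all of them if $\tau_n\to\infty$. Otherwise it fails after adding almost any constant to the symbols (Theorem 3.1).
2. The eigenvalues of $T_{n,g_n}(1)$ concentrate on the unit circle if $\tau_n\to0$, at the origin if $\tau_n\to\infty$, and on neither if $\tau_n$ has a finite positive limit. In the first case we find the limit law (Theorem 3.2).
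3. When $g_n\to1$, clustering that is uniform over bounded symbols is governed by a different quantity, $n(g_n-1)^2$ (Theorem 3.3).

We know of no earlier result on the eigenvalue distribution for non-integer $g$. For fixed $g>1$ our argument is elementary and is included for completeness. The substance is the regime $g_n\to1$, where neither singular values nor traces of fixed powers detect the transition (Section 5).

Several ideas come from elsewhere. Weyl's inequality is used to pass from singular value clusters to eigenvalue clusters in [14]. Counting eigenvalues by long-time propagation, up to a remainder of small rank, follows the work of Dyatlov and Jin [4] and Li [7] on open quantum maps. Our weights act as escape functions in the sense of Sjöstrand [17]. The Cauchy determinants below are relatives of the one for a pure Fisher–Hartwig jump [3]. Approximate eigenvalues on the unit circle appear in Landau's work on laser resonators [6], and Weyl laws are known for randomly perturbed twisted Toeplitz matrices [11]. Our results concern the true eigenvalues of unperturbed matrices, and we use no result of [8, 9].

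Section 2 collects the tools. Section 3 states and proves the main theorems. Section 4 treats block and multilevel matrices, Section 5 gives examples, and Section 6 lists what remains open.

## 2. Definitions and main tools

For a square matrix $A$, the eigenvalues $\lambda_j(A)$ are ordered by decreasing modulus and the singular values $\sigma_j(A)$ decreasingly. We write $e_k(A)$ for the $k$-th elementary symmetric function of the eigenvalues, and $N_\epsilon(A)=\#\{j:|\lambda_j(A)|\ge\epsilon\}$. The spectral norm is $\|A\|$ and the Frobenius norm is $\|A\|_2$.

**Definition 2.1.** A sequence $\{A_n\}$ of $n\times n$ matrices is *clustered at zero* if $N_\epsilon(A_n)=o(n)$ for every $\epsilon>0$. A symbol is *analytic* if it extends holomorphically to a complex neighbourhood of $[-\pi,\pi]$. Periodicity is not required.

Throughout, $g=g_n\ge1$ is real and

$$\eta=g-1,\qquad \beta=n\eta,\qquad \tau_n=n\eta^2\log n .$$

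All asymptotic statements also hold along subsequences.

We identify $v\in\mathbb C^n$ with the entire, $2\pi$-periodic function $v(t)=\sum_{s=0}^{n-1}v_se^{ist}$. Let $\|\cdot\|$ also denote the norm of $L^2(\mathbb T,dt/2\pi)$, and let $P_n$ be the orthogonal projection onto these polynomials. Then

$$T_{n,g}(f)v=P_n\big(f(t)\,v(gt)\big).$$

A periodic function satisfies $\|u(g\,\cdot)\|^2\le\lceil g\rceil g^{-1}\|u\|^2\le2\|u\|^2$. Hence $\|T_{n,g}(f)\|\le\sqrt2\,\|f\|_\infty$.

We use the inequalities of Weyl and Horn [2]:

$$\prod_{j\le k}|\lambda_j(A)|^m\le\prod_{j\le k}\sigma_j(A^m)\le\prod_{j\le k}\sigma_j(A)^m.\tag{2.1}$$

We also use Pólya's theorem [12, 13]: if $q$ is a monic polynomial of degree $k$, then $\{w\in\mathbb C:|q(w)|\le\rho^k\}$ has area at most $\pi\rho^2$.

**Lemma 2.1.** *Let $\|A\|\le K$ with $K\ge1$, and let $0<\epsilon<1$. If $\|A^mv\|\le(\epsilon^2/K)^m\|v\|$ on a subspace of codimension $d$, then $N_\epsilon(A)\le2d$.*

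*Proof.* We have $\sigma_{d+1}(A^m)\le(\epsilon^2/K)^m$. If $N=N_\epsilon(A)>2d$, then (2.1) gives $\epsilon^N\le K^d(\epsilon^2/K)^{N-d}<\epsilon^N$, which is impossible. ∎

**Lemma 2.2.** *If $\{A_n\}$ is bounded and clustered at zero, and $\liminf k_n/n>0$, then $|e_{k_n}(A_n)|^{1/n}\to0$.*

*Proof.* With $K\ge1$ a bound for the norms, $|e_{k_n}(A_n)|\le2^nK^{o(n)}\epsilon^{k_n-o(n)}$ for every $\epsilon\in(0,1)$. ∎

**Lemma 2.3.** *Let $0<a\le1$, and let $I$ be the arc $|t-t_0|\le a$. If $v\in\mathbb C^n$ vanishes at $t_0$ to order $d=\lceil8na\rceil$, then $\|1_Iv\|\le e^{-8na}\|v\|$.*

*Proof.* Apply Taylor's formula with integral remainder and Young's convolution inequality on each half of $I$. This gives

$$\|1_Iv\|\le\frac{a^d}{d!}\|v^{(d)}\|\le\Big(\frac{ena}{d}\Big)^d\|v\|\le e^{-d}\|v\|.\qquad∎$$

Our weights are powers of the following Möbius functions of $z=e^{it}$. For $b>0$ let

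$$\varphi_b(t)=\frac{b(1-z)}{b(1-z)+(1+z)} .$$

The pole lies outside the closed unit disc. For real $t$ and $y\ge0$,

$$|\varphi_b(t)|^{-2}=1+b^{-2}\cot^2(t/2),\qquad \varphi_b(\pi+iy)^{-1}=1+b^{-1}\tanh(y/2).\tag{2.2}$$

**Lemma 2.4.** *(i) For every integer $J\geq1$, the commutator $[P_n,\varphi_b^J]$ on $L^2(\mathbb T)$ has rank at most $2J$.*

*(ii) If $0<\eta\le1/2$ and $|t|\le\pi$, then $|\varphi_{gb}(t)|\le e^{2\eta^2/b^2}|\varphi_b(gt)|$.*

*Proof.* (i) Let $P^+$ be the projection onto the Hardy space $\mathcal H^2$. The commutator $[P^+,\varphi_b]$ is a Hankel operator whose symbol has one pole, so its rank is at most one. Now use $P_n=P^+-z^nP^+z^{-n}$ and the Leibniz rule.

(ii) For $|t|<\pi/g$ we have $g\tan(|t|/2)\le\tan(g|t|/2)$, so the inequality holds with constant $1$. For $\pi/g\le|t|\le\pi$ we have $|\cot(gt/2)|\le\tan(\pi\eta/2)\le2\eta$. Thus $|\varphi_b(gt)|\ge e^{-2\eta^2/b^2}$, while $|\varphi_{gb}|\le1$. ∎

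## 3. Spectral distribution results for the sequences of products

Fix $p\ge1$ and write

$$A_n(f_1,\dots,f_p)=T_{n,g_n}(f_1)\cdots T_{n,g_n}(f_p),$$

or simply $A_n$. Symbols do not depend on $n$ unless we say so.

**Theorem 3.1.** *Let $g_n\ge1$ be any real sequence.*

*(a) Let $f_1,\dots,f_p$ be analytic. If $\tau_n\to\infty$, then $\{A_n\}$ is clustered at zero. If $\tau=\liminf\tau_n\in[3,\infty)$, then*

$$\limsup_{n\to\infty}\frac{N_\epsilon(A_n)}n\le C\,\frac{(\log\tau)^2}{\tau},$$

*where $C$ depends only on $\epsilon$ and the symbols.*

*(b) Suppose that $\tau_n$ does not tend to infinity. Then $\{A_n(1,\dots,1)\}$ is not clustered at zero. Moreover, for any $f_1,\dots,f_p\in L^\infty(\mathbb T)$, the set of $w\in\mathbb C$ for which $\{A_n(f_1+w,\dots,f_p+w)\}$ is clustered at zero has area zero.*

**Theorem 3.2.** *Let $\mu_n$ be the normalized eigenvalue counting measure of $T_{n,g_n}(1)$, and suppose that $\tau_n\to\tau\in[0,\infty]$.*

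*(a) Let $\tau=0$ and $n(g_n-1)\to\beta_0\in[0,\infty]$. If $\beta_0<\infty$, then $\mu_n$ converges weakly to the distribution of $e^{i\beta_0xt}$, with $(x,t)$ uniform on $[0,1]\times\mathbb T$. If $\beta_0=\infty$, it converges weakly to the uniform measure on the unit circle.*

*(b) If $0<\tau<\infty$, then every weak limit point $\mu$ is supported in the closed unit disc and satisfies*

$$0<\int\log\frac1{|z|}\,d\mu(z)\le\frac\tau4 .$$

*In particular, $\mu$ has no atom at zero and is not carried by the unit circle.*

*(c) If $\tau=\infty$, then $\mu_n$ converges weakly to the point mass at zero.*

**Theorem 3.3.** *If $n(g_n-1)^2\to\infty$, then $\{A_n\}$ is clustered at zero for all $f_1,\dots,f_p\in L^\infty(\mathbb T)$. If $g_n\to1$, then the uniform statement*

$$\sup_{\|f_1\|_\infty,\dots,\|f_p\|_\infty\le1}N_\epsilon\big(A_n(f_1,\dots,f_p)\big)=o(n)\quad\text{for every }\epsilon>0\tag{3.1}$$

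*holds if and only if $n(g_n-1)^2\to\infty$.*

The proofs rest on five propositions. The first three give clustering, and the last two show that the conditions are necessary.

The mechanism behind clustering is as follows. Each factor multiplies the index $s$ by about $g$, so most vectors should leave the range $0\le s<n$ after $O(1/\eta)$ factors. The projection $P_n$ disturbs this motion, but the disturbance can be suppressed by imposing $O(J)$ linear conditions at each step. Bounded symbols require $J$ of order $1/\eta$. Analytic symbols need control only very near $t=\pi$, where each condition gains a power of $\eta$, so $J$ of order $1/(\eta\log(1/\eta))$ suffices. The theorems compare the total number $J/\eta$ of conditions with $n$.

**Proposition 3.1.** *If $\liminf g_n>1$ and $f_1,\dots,f_p\in L^\infty(\mathbb T)$, then $\{A_n\}$ is clustered at zero.*

*Proof.* Choose $q>1$ with $g_n\ge q^2$ for large $n$. For $a>0$, let $Q_a$ be the projection onto the coordinates $s\ge an$. The set $\{f(t)e^{ixt}:0\le x\le1\}$ is compact in $L^2(\mathbb T)$, so

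$$\sup_{x\in\mathbb R}\ \sum_{r\in\mathbb Z,\ |r-x|\ge D}|\hat f(r-x)|^2\to0\qquad(D\to\infty).\tag{3.2}$$

If $s\ge an$ and $r<qan$, then $gs-r\ge(q^2-q)an$. Hence $\|(I-Q_{qa})T_{n,g}(f)Q_a\|_2^2=o(n)$.

Fix $m$ with $q^{pm}a\ge1$. Iterating the last estimate $pm$ times gives $\|A_n^mQ_a\|_2^2=o(n)$. So only $o(n)$ singular values of $A_n^mQ_a$ exceed any given positive constant. Lemma 2.1 yields $N_\epsilon(A_n)\le2an+o(n)$, and $a$ is arbitrary. ∎

For the next three statements assume $\|f_i\|_\infty\le1$. Let $f^{(0)},f^{(1)},\dots$ be the list $f_p,\dots,f_1$ repeated periodically. Given $v_0\in\mathbb C^n$, put $v_{k+1}=T_{n,g}(f^{(k)})v_k$, so that $v_{pm}=A_n^mv_0$.

**Lemma 3.1.** *Let $0<\eta\le1/2$, $0<a\le1$ and $b\ge\sqrt{2\eta}$. Put $b_k=bg^k$, and let $J,M\ge1$ be integers. For $v_0$ in a subspace of codimension at most $2JM+8na+1$, we have*

$$\|\varphi_{b_k}^Jv_k\|\le\Delta\|v_0\|\quad(0\le k\le M),\qquad \Delta=2^{M/2}e^J\Big(\big(2b/a\big)^J+e^{-8na}\Big).$$

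*Proof.* Put $u_k(t)=f^{(k)}(t)v_k(gt)$, which depends linearly on $v_0$. Impose the conditions

$$[P_n,\varphi_{b_{k+1}}^J]u_k=0\qquad(0\le k<M).$$

By Lemma 2.4(i), these amount to at most $2JM$ linear conditions. Under them, Lemma 2.4(ii) gives

$$\|\varphi_{b_{k+1}}^Jv_{k+1}\|=\|P_n(\varphi_{b_{k+1}}^Ju_k)\|\le\sqrt2\,e^{2J\eta^2/b_k^2}\,\|\varphi_{b_k}^Jv_k\| .$$

Since $g^2\le g+1$, we have $\sum_{k\ge0}2\eta^2/b_k^2\le2\eta/b^2\le1$. Therefore $\|\varphi_{b_k}^Jv_k\|\le2^{M/2}e^J\|\varphi_b^Jv_0\|$.

Require also that $v_0$ vanish at $\pi$ to order $\lceil8na\rceil$. On the arc $|t-\pi|\le a$, use $|\varphi_b|\le1$ and Lemma 2.3. Off this arc, $|\varphi_b|\le b\cot(a/2)\le2b/a$. ∎

**Proposition 3.2.** *If $g_n\to1$ and $n\eta^2\to\infty$, then (3.1) holds.*

*Proof.* Fix $a,\epsilon\in(0,1)$, and put $\kappa=1+2\log(1/\epsilon)$ and $b=a/(2e^3)$. Let $M=pm$ be the least multiple of $p$ with $bg^M\ge2/a$, and let $J=\lceil(\kappa+1)M\rceil$. Both $M$ and $J$ are of order $1/\eta$. So $JM=o(n)$, and for large $n$ Lemma 3.1 applies with $\Delta\le2^{1+M/2}e^{-2J}$.

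For $a\le|t|\le\pi$, formula (2.2) gives $|\varphi_{b_M}(t)|\ge2^{-1/2}>e^{-1}$. Hence, on the subspace of Lemma 3.1 and for large $n$,

$$\|1_{\{|t|\ge a\}}v_M\|\le2^{1+M/2}e^{-J}\|v_0\|\le\tfrac12e^{-\kappa M}\|v_0\| .$$

Require further that $v_M$ vanish at $0$ to order $\lceil8na\rceil$. Then $\|1_{\{|t|\le a\}}v_M\|\le\frac12\|v_M\|$ by Lemma 2.3. Thus $\|A_n^mv_0\|\le e^{-\kappa pm}\|v_0\|$ on a subspace of codimension at most $16na+o(n)$.

Lemma 2.1 with $K=2^{p/2}$ gives $N_\epsilon(A_n)\le32na+o(n)$, uniformly in the symbols. Let $a\to0$. ∎

The next proposition is where the logarithm is gained.

**Proposition 3.3.** *Let $g_n\to1$ and $\tau=\liminf\tau_n\in(0,\infty]$. Suppose that each $f_i$ is holomorphic near the rectangle $|\operatorname{Re}t|\le\pi$, $0\le\operatorname{Im}t\le\rho$, and bounded by $1$ on it, for some $\rho>0$. Fix $\kappa,L>0$ and put $\gamma=1+\kappa+\kappa/L$. Let $M=pm$ be the least multiple of $p$ with $g^M\ge e^{2L}$. Then $\|A_n^mv\|\le e^{-\kappa M}\|v\|$ on a subspace of codimension $d_n$, where*

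$$\limsup_{n\to\infty}\frac{d_n}n\le e^{-L}+\frac{120\,\gamma L^2}{\tau}.\tag{3.3}$$

*Proof.* We have $M\sim2L/\eta$. Also $n\eta^{3/2}\to\infty$, because $\tau>0$. Choose

$$a=\eta^{1/4},\qquad b=\sqrt{2\eta},\qquad J=\Big\lceil\frac{5\gamma M}{\log(1/\eta)}\Big\rceil,\qquad \alpha_k=\frac{\kappa M+1}{nL}\,g^{M-k}\quad(0\le k\le M).$$

Then $J=o(M)$, $M=o(na)$ and $\alpha_0=O(M/n)=o(b)$. Since $(2b/a)^J=\exp(-(\tfrac54+o(1))\gamma M)$, the constant of Lemma 3.1 satisfies, for large $n$,

$$\Delta\le2^{M/2}e^{-\gamma M}.\tag{3.4}$$

Take a unit vector $v_0$ in the subspace of Lemma 3.1 whose coordinates with $s<e^{-L}n$ vanish. The total codimension is at most

$$e^{-L}n+o(n)+(40+o(1))\frac{\gamma L^2}{\eta^2\log(1/\eta)} .$$

By considering $\eta\le n^{-1/3}$ and $\eta>n^{-1/3}$ separately, we get $n\eta^2\log(1/\eta)\ge\min(\tau_n/3,\,n^{1/3})$ for large $n$. This proves (3.3).

*Step 1: smallness near $\pi$.* By (2.2), $|\varphi_{b_k}|\ge1/2$ on the arc $I=\{|t-\pi|\le\pi\eta\}$ and on the segment $\pi+i[0,\alpha_0]$. The function $\varphi_{b_k}^Jv_k$ lies in $\mathcal H^2$. For $0<y\le1/2$, any $u\in\mathcal H^2$ satisfies $|u(\pi+iy)|\le(1-e^{-2y})^{-1/2}\|u\|\le y^{-1/2}\|u\|$. So for $k\le M$,

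$$\|1_Iv_k\|\le2^J\Delta,\qquad |v_k(\pi+iy)|\le2^J\Delta\,y^{-1/2}\quad(0<y\le\alpha_0).\tag{3.5}$$

*Step 2: a contour shift.* Define $\|v\|_{(\alpha)}=\|v(\cdot+i\alpha)\|$, which is the Euclidean norm of the coordinates multiplied by $e^{-\alpha s}$. The $r$-th coordinate of $v_{k+1}$ is

$$\frac1{2\pi}\int_{-\pi}^{\pi}f^{(k)}(t)\,v_k(gt)\,e^{-irt}\,dt .$$

Replace the part $[-\pi/g,\pi/g]$ of the path by the other three sides of the rectangle of height $\alpha_{k+1}$ above it. We bound the contribution of each piece to $\|v_{k+1}\|_{(\alpha_{k+1})}$.

- On the real pieces $\pi/g\le|t|\le\pi$, the point $gt$ runs once over $I$ modulo $2\pi$. By Bessel's inequality and (3.5), these contribute at most $2^J\Delta$.
- On the top side, the weighted coordinates are Fourier coefficients of $1_{\{|t|\le\pi/g\}}f^{(k)}(t+i\alpha_{k+1})v_k(gt+i\alpha_k)$. This contributes at most $\|v_k\|_{(\alpha_k)}$.
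- On the vertical sides $t=\pm\pi/g+iy$, we have $v_k(gt)=v_k(\pi+igy)$ and $|e^{-irt}|e^{-\alpha_{k+1}r}\le1$. By (3.5), each weighted coordinate is at most $2^J\Delta\sqrt{\alpha_0}$. These contribute at most $2^J\Delta\sqrt{n\alpha_0}$.

Consequently,

$$\|v_{k+1}\|_{(\alpha_{k+1})}\le\|v_k\|_{(\alpha_k)}+2^J\Delta\,(1+\sqrt{n\alpha_0}).$$

*Step 3: summation.* We have $\|v_0\|_{(\alpha_0)}\le\exp(-\alpha_0e^{-L}n)\le\exp(-n\alpha_Me^L)$ and $\|v_M\|\le e^{n\alpha_M}\|v_M\|_{(\alpha_M)}$. Hence

$$\|v_M\|\le e^{-n\alpha_M(e^L-1)}+e^{n\alpha_M}M\,2^J\Delta\,(1+\sqrt{n\alpha_0}).$$

The first term is at most $e^{-\kappa M-1}$, since $e^L-1\ge L$. By (3.4), the second is at most $e^{-\kappa M}(\sqrt2/e)^Me^{o(M)}$. So $\|v_M\|\le e^{-\kappa M}$ for large $n$. ∎

We turn to the lower bounds. The determinant of $T_{n,g}(1)$ vanishes when some $gs$ with $s<n$ is an integer not less than $n$. For this reason the next statement omits the smallest eigenvalue.

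**Proposition 3.4.** *Let $\tau_n=O(1)$ and $T=T_{n,g_n}(1)$. Then, for large $n$,*

$$\prod_{j\le k}\sigma_j(T)\le e^{\beta/2}\quad(1\le k\le n),\qquad \Pi_n:=\prod_{j<n}|\lambda_j(T)|\ge e^{-n\tau_n/4-o(n)}.\tag{3.6}$$

*Proof.* Let $I$ be the arc $|t-\pi|\le\pi\eta$. Since $\|v(g\,\cdot)\|^2=g^{-1}(\|v\|^2+\|1_Iv\|^2)$, we have

$$T^*T\le\mathrm{Id}+T_{n,1}(1_I),\qquad \operatorname{tr}T_{n,1}(1_I)=\beta.\tag{3.7}$$

This gives the first inequality. For the second, continuity of the eigenvalues allows us to assume that $g$ is irrational.

*Step 1: exact formulas.* Put $\Phi(x)=\Gamma(1+x)\Gamma(n-x)$, and let $\ell_0,\dots,\ell_{n-1}$ be the Lagrange polynomials for the nodes $0,\dots,n-1$. The reflection formula gives

$$\operatorname{sinc}(x-r)=\Phi(r)\,\ell_r(x)/\Phi(x).$$

The matrix $[\ell_r(gs)]$ is the transpose of the matrix of the map $q(x)\mapsto q(gx)$ on polynomials of degree less than $n$. Its determinant is $g^{n(n-1)/2}$ and its inverse is $[\ell_r(s/g)]$. Therefore

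$$\det T=g^{n(n-1)/2}\prod_{s=0}^{n-1}\frac{\Phi(s)}{\Phi(gs)},\qquad (T^{-1})_{ss}=\frac{\Phi(gs)\Phi(s/g)}{\Phi(s)^2}\operatorname{sinc}(s-s/g).\tag{3.8}$$

Also $\Phi'(s)/\Phi(s)=\sum_{r\ne s}(s-r)^{-1}$, so $\sum_ss\,\Phi'(s)/\Phi(s)=n(n-1)/2$. The terms of first order in $\eta$ thus cancel, and

$$\log|\det T|=-\sum_sR_s+O(\beta^2),\qquad R_s=\log\Big|\frac{\Phi(gs)}{\Phi(s)}\Big|-\eta s\,\frac{\Phi'(s)}{\Phi(s)} .$$

*Step 2: the remainders.* Let $B=\lceil2\beta\rceil+2$. Then $B^2=O(n/\log n)$ and $\eta B\to0$. Write $j=n-s$ and $\psi=\Gamma'/\Gamma$. By Taylor's formula, the factor $\Gamma(1+x)$ contributes $O(\eta^2s)$ to $R_s$. So

$$R_s=\log|\Gamma(j-\eta s)|-\log\Gamma(j)+\eta s\,\psi(j)+O(\eta^2s).$$

For $j\ge B$, Taylor's formula and $\psi'(y)=1/y+O(1/y^2)$ give

$$R_s=\tfrac12\eta^2s^2\big(1/j+O(B/j^2)\big)+O(\eta^2s).$$

These terms add up to $\frac12\beta^2\log(n/B)+O(\beta^2)$. Because $B^2\log(n/B^2)=o(n)$, this equals $n\tau_n/4+o(n)$.

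For $j<B$ we use a consequence of Stirling's formula and the reflection formula. For $|y|\le B$,

$$\log|\Gamma(y)|=y\log B+\log(1/\delta(y))+O(B),\qquad \delta(y)=\min\big(1,\operatorname{dist}(y,\{0,-1,-2,\dots\})\big).$$

Put $\delta_s=\delta(n-gs)$, which equals $1$ when $j\ge B$. Since $\psi(j)=\log j+O(1)$, the multiples of $\log B$ cancel and

$$R_s=\log(1/\delta_s)+O\big(B(1+\log(B/j))\big)\qquad(j<B).$$

The error terms add up to $O(B^2)=o(n)$. Hence

$$|\det T|=e^{-n\tau_n/4+o(n)}\prod_{s>n-B}\delta_s.\tag{3.9}$$

*Step 3: small values of $\delta_s$.* If all $\delta_s\ge n^{-2}$, the product in (3.9) is $e^{o(n)}$. We are then done, since $|\det T|\le\sqrt2\,\Pi_n$.

Suppose that $\delta_{s_0}<n^{-2}$. This forces $\beta>1/2$. The numbers $\eta s$ with $n-B<s<n$ are then more than $1/(2n)$ apart, and they lie in an interval of length $o(1)$. So $s_0$ is unique, and $|\det T|=\delta_{s_0}e^{-n\tau_n/4+o(n)}$.

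On $[0,n-1]$ we have $\Phi'/\Phi=O(\log n)$. Together with Step 2 this gives, uniformly in $s$,

$$|\Phi(gs)/\Phi(s)|=\delta_s^{-1}e^{O(B\log n)},\qquad \Phi(s/g)/\Phi(s)=e^{O(B\log n)} .$$

Next, $s_0-s_0/g=\eta s_0-\eta^2s_0/g$. Here $\eta s_0$ is within $n^{-2}$ of an integer, and $1/(10n)\le\eta^2s_0/g=o(1)$. So $|\operatorname{sinc}(s_0-s_0/g)|\ge n^{-2}$ for large $n$. By (3.8),

$$|(T^{-1})_{s_0s_0}|\ge e^{-o(n)}/\delta_{s_0},\qquad |(T^{-1})_{ss}|\le e^{o(n)}\quad(s\ne s_0).$$

Finally, $|\det T\cdot\operatorname{tr}T^{-1}|=|e_{n-1}(T)|\le n\Pi_n$. It follows that

$$e^{-n\tau_n/4-o(n)}\le|\det T|\,|(T^{-1})_{s_0s_0}|\le n\Pi_n+e^{o(n)}|\det T|\le e^{o(n)}\Pi_n.\qquad∎$$

The logarithm in (3.9) comes from the sharp end of the index range. The next construction avoids it by using points whose density falls smoothly to zero.

**Proposition 3.5.** *Suppose that $\beta\to\infty$ and $n\eta^2=O(1)$. Then there are symbols $f_n$ with $\|f_n\|_\infty\le1$ such that $\{T_{n,g_n}(f_n)\}$ is not clustered at zero.*

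*Proof.* *Step 1: a set of points.* Fix a nondecreasing $H\in C^2(\mathbb R)$ with $H'\le1/100$, equal to $0$ on $(-\infty,1]$ and to a constant $c>0$ on $[2,\infty)$. Let $k=\lfloor cn\rfloor$.

For $1\le j\le k$, take a solution $t\in[1,2]$ of $nH(t)=j$. Move it to one of the two neighbouring points $x_j=2\pi a_j/n$, $a_j\in\mathbb Z$, chosen so that $\operatorname{dist}(\eta a_j,\mathbb Z)\ge\eta/2$. Of two consecutive integers, at least one has this property. Put $y_j=gx_j$.

The $x_j$ are $1/n$-separated, and so are the $y_j$. Moreover $\#\{j:x_j\le t\}=nH(t)+O(1)$. Define

$$T^0=\Big[\frac1n\sum_{j=1}^ke^{-i(r-gs)x_j}\Big]_{r,s=0}^{n-1}.$$

We claim that $|e_k(T^0)|\ge e^{-C_0n}$ for some constant $C_0$.

The matrix $T^0$ is the product of an $n\times k$ and a $k\times n$ matrix. Reversing the factors and summing a geometric series gives

$$|e_k(T^0)|=n^{-k}\,|\mathcal C|\prod_{j=1}^k2|\sin\pi\eta a_j|,\qquad \mathcal C=\det\Big[\frac1{e^{iy_j}-e^{ix_l}}\Big]_{j,l=1}^k .$$

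The numbers $\eta a_j$ lie in $O(\beta)$ unit intervals. They are $\eta$-separated and stay at distance at least $\eta/2$ from $\mathbb Z$. So each unit interval contributes $O(1/\eta)$ to $-\sum_j\log|\sin\pi\eta a_j|$, and the product of sines is at least $e^{-O(n)}$.

*Step 2: the Cauchy determinant.* Put $\varrho=e^{-1/n}$ and

$$W(t)=\log|1-\varrho e^{it}|-\tfrac12\log\varrho=\tfrac12\log\big(|1-e^{it}|^2+(1-\varrho)^2/\varrho\big).$$

Then $W(0)=-\log n+O(1)$, and $0\le W(t)-\log|1-e^{it}|\le C/(nt)^2$ for $0<|t|\le\pi$. Let $\nu$ be the signed measure with mass $1$ at each $x_j$ and $-1$ at each $y_j$. Cauchy's product formula and the separation of the points give

$$2\log|\mathcal C|\ge\iint W(t-t')\,d\nu(t)\,d\nu(t')+2k\log n-O(n).$$

Let $F(t)=\nu((-\pi,t])$. Since $\nu$ has total mass zero, the Fourier expansion of $W$ shows that the double integral equals

$$-4\pi^2\sum_{l\ge1}l\varrho^l\,|\hat F(l)|^2 .$$

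Now $F=F_0+O(1)$, where $F_0(t)=n(H(t)-H(t/g))$ is supported in $[1,2g]$ and $|F_0|+|F_0'|=O(\beta)$. Using $l\varrho^l\le\min(l^2,n)$, we bound the sum by

$$2\|F_0'\|^2+2n\|F-F_0\|^2=O(\beta^2+n)=O(n).$$

Thus $|\mathcal C|\ge n^ke^{-O(n)}$, which proves the claim.

*Step 3: a bounded symbol.* Fix a Schwartz function $V$ whose transform $\tilde V(\xi)=\int_{\mathbb R}V(t)e^{-i\xi t}dt$ takes values in $[0,1]$ and equals $1$ on $[-1,1]$. For a constant $\Lambda\ge4$ put

$$\phi(t)=\Lambda V(\Lambda nt)\,e^{-\Lambda nt^2},\qquad f(t)=2\pi\sum_{j=1}^k\phi(t-x_j)\quad(t\in\mathbb T).$$

By separation, $\|f\|_\infty\le C\Lambda$. Here and below $C$ is independent of $\Lambda$ and $n$.

If $Z$ is a centred Gaussian variable of variance $2\Lambda n$, then

$$n\int_{\mathbb R}\phi(t)e^{-i\xi t}dt=\mathbb E\,\tilde V\Big(\frac{\xi-Z}{\Lambda n}\Big).$$

For $|\xi|\le2n$, this differs from $1$ by at most $\mathbb P(|Z|>\Lambda n/2)\le2e^{-\Lambda n/16}$. Also $n\int_{|t|\ge1}|\phi|\le Ce^{-\Lambda n}$. Hence $\|T_{n,g}(f)-T^0\|\le Cne^{-\Lambda n/16}$.

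Since $e_k$ is a sum of at most $2^n$ principal minors,

$$|e_k(T_{n,g}(f))-e_k(T^0)|\le n^2(C\Lambda)^ne^{-\Lambda n/16}.$$

For a large fixed $\Lambda$, this is eventually less than $\frac12e^{-C_0n}$. Take $f_n=f/(C\Lambda)$ and apply Lemma 2.2. ∎

We can now prove the theorems. Every subsequence of $\{g_n\}$ has a further subsequence that either tends to $1$ or stays away from $1$. So these two cases may be treated separately.

*Proof of Theorem 3.1.* (a) If $g_n$ stays away from $1$, use Proposition 3.1. Let $g_n\to1$. Multiplying the symbols by constants only rescales $\epsilon$. We may therefore assume that they satisfy the hypotheses of Proposition 3.3 and that $\epsilon<1$. Take $\kappa=1+2\log(1/\epsilon)$. By Lemma 2.1, for every $L\ge1$,

$$\limsup_{n\to\infty}\frac{N_\epsilon(A_n)}n\le2e^{-L}+\frac{240(1+2\kappa)L^2}{\tau},\qquad\tau=\liminf\tau_n .$$

Let $L\to\infty$ if $\tau=\infty$, and take $L=\log\tau$ otherwise.

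(b) Pass to a subsequence on which $\tau_n$ is bounded, and put $X_n=T_{n,g_n}(1)^p$. By Proposition 3.4, $\prod_{j<n}|\lambda_j(X_n)|\ge c^n$ for some $c>0$. For $R\ge1$, Jensen's formula for $\det(\mathrm{Id}+zX_n)$ on $|z|=R$ gives

$$R^{n-1}c^n\le\prod_j\max(1,R|\lambda_j(X_n)|)\le\sum_kR^k|e_k(X_n)| .$$

The terms with $k<n/2$ add up to at most $(1+2^{p/2})^nR^{n/2}$. Fixing $R$ large, we find $k=k_n\ge n/2$ and $c_1>0$ with $|e_k(X_n)|\ge c_1^n$. By Lemma 2.2, $\{X_n\}$ is not clustered at zero.

The polynomial

$$q_n(w)=e_k\big(A_n(f_1+w,\dots,f_p+w)\big)\big/e_k(X_n)$$

is monic of degree $pk$. If the sequence corresponding to $w$ is clustered at zero, then $|q_n(w)|^{1/(pk)}\to0$ by Lemma 2.2. So for each $\rho>0$, all such $w$ lie in the increasing union

$$\bigcup_N\bigcap_{n\ge N}\{w:|q_n(w)|\le\rho^{pk_n}\}.$$

By Pólya's theorem this set has area at most $\pi\rho^2$. Let $\rho\to0$. ∎

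*Proof of Theorem 3.2.* Part (c) follows from Theorem 3.1(a). Let $\tau<\infty$ and $T=T_{n,g_n}(1)$. By (2.1) and (3.6),

$$\sum_j\log^+|\lambda_j(T)|\le\beta/2=o(n),\qquad \sum_{j<n}\log^+\frac1{|\lambda_j(T)|}\le\frac{n\tau_n}4+o(n).$$

Hence every limit point $\mu$ is supported in the closed unit disc and satisfies $\int\log(1/|z|)\,d\mu\le\tau/4$.

(a) Here $\mu$ is carried by the unit circle, so it is determined by its moments $\int z^kd\mu$, $k\ge1$. For real $x$, let $E_x(t)=e^{ixt}$ on $\mathbb T$, extended periodically. Then $E_x(gt)=E_{gx}(t)$ for $|t|<\pi/g$, so $\|E_x(g\,\cdot)-E_{gx}\|\le2\sqrt\eta$. For fixed $a>0$, we also have $\|E_x-P_nE_x\|\to0$ uniformly for $an\le x\le(1-a)n$, by (3.2).

By induction on $k$, it follows that $\|T^kE_s-E_{g^ks}\|\to0$ uniformly for $2an\le s\le(1-2a)n$. Since $a$ is arbitrary,

$$\frac1n\operatorname{tr}T^k=\frac1n\sum_{s=0}^{n-1}\operatorname{sinc}\big((g^k-1)s\big)+o(1).\tag{3.10}$$

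The right side tends to $\int_0^1\operatorname{sinc}(k\beta_0x)\,dx$ if $\beta_0<\infty$, and to $0$ if $\beta_0=\infty$. These are the moments of the stated measures.

(b) It remains to show that $\mu$ charges the open disc. Apply Proposition 3.3 with $p=1$ and $\kappa=L$. The right side of (3.3) becomes $e^{-L}+120(2+L)L^2/\tau$. For small $L$, this is less than $1-2c$ for some $c>0$.

Put $k=\lceil(1-c)n\rceil$, so that $k-d_n\ge cn$ for large $n$. By (2.1) and (3.6),

$$|\lambda_k(T)|^{km}\le\prod_{j\le k}\sigma_j(T^m)\le e^{m\beta/2}\,e^{-Lm(k-d_n)} .$$

Thus $|\lambda_k(T)|\le e^{-Lc+o(1)}$, and $\mu(\{|z|\le e^{-Lc}\})\ge c$. ∎

*Proof of Theorem 3.3.* The first assertion and the sufficiency in the second follow from Propositions 3.1 and 3.2.

For necessity, pass to a subsequence on which $n\eta^2$ is bounded. If $\tau_n$ does not tend to infinity along it, the symbol $1$ violates (3.1), by Theorem 3.1(b). If $\tau_n\to\infty$, then $\beta\to\infty$. We then take all $p$ symbols equal to the $f_n$ of Proposition 3.5. ∎

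## 4. Generalization to block and multilevel setting

Let $n=(n_1,\dots,n_d)$, and let $g=(g_1,\dots,g_d)$ have real entries $g_i\ge1$. For $f$ defined on $\mathbb T^d$ with values in the $N\times N$ matrices, put

$$T_{n,g}(f)=\big[\hat f(r_1-g_1s_1,\dots,r_d-g_ds_d)\big]_{0\le r_i,s_i<n_i},$$

where $\hat f$ is the $d$-dimensional analogue of (1.1). Clustering is measured against the size $Nn_1\cdots n_d$. A symbol is analytic if it is holomorphic near $[-\pi,\pi]^d$.

**Theorem 4.1.** *Fix $p,N\ge1$, and consider a sequence of pairs $(n,g)$ with $\min_in_i\to\infty$. The products $T_{n,g}(f_1)\cdots T_{n,g}(f_p)$ are clustered at zero for all analytic $f_1,\dots,f_p$ if and only if*

$$\max_{1\le i\le d}\ n_i(g_i-1)^2\log n_i\to\infty .$$

*Proof.* Suppose that the maximum tends to infinity. After passing to a subsequence and relabelling, it is attained at $i=1$. Let $n'$ and $g'$ denote the remaining entries. Then

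$$T_{n,g}(f)=T_{n_1,g_1}(F),\qquad F(t)=T_{n',g'}\big(f(t,\cdot)\big).$$

The symbol $F$ has size $N'=Nn_2\cdots n_d$. It is holomorphic in a fixed neighbourhood of $[-\pi,\pi]$, with norm bounded there independently of $n$ and $g$.

Lemma 3.1 and Proposition 3.3 remain valid for such symbols, with all codimensions multiplied by $N'$. Indeed, the weights are scalar, and the linear conditions are imposed on each of the $N'$ components. The estimates use only operator norm bounds for the symbols.

The proof of Proposition 3.1 also carries over. Integration by parts gives $\|\hat F(\xi)\|\le C/(1+|\xi|)$ uniformly, and this replaces (3.2). The proof of Theorem 3.1(a) now applies.

Conversely, suppose that the maximum is bounded along a subsequence. For the identity symbol, $T_{n,g}$ is the Kronecker product of the matrices $T_{n_i,g_i}(1)$ and the $N\times N$ identity. By Proposition 3.4, at least half of the eigenvalues of each $T_{n_i,g_i}(1)$ have modulus at least some $c>0$. So a proportion at least $2^{-d}$ of the eigenvalues of the $p$-th power have modulus at least $c^{dp}$. ∎

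In particular, one level above the threshold is enough. This covers analytic symbols with mixed parameters such as $g=(1,2)$, which lie outside the two cases $g=(1,\dots,1)$ and $\min_ig_i>1$ discussed in [9].

## 5. Some examples

The examples below are consequences of the theorems and involve no numerical computation.

**Example 1 (the resampling matrix).** For $c>0$, Theorem 3.2 gives the following limits for the eigenvalues of $[\operatorname{sinc}(r-g_ns)]$.

| $g_n-1$ | limit distribution |
|---|---|
| $n^{-\alpha}$, $\alpha>1$ | point mass at $1$ |
| $c/n$ | law of $e^{icxt}$ on $[0,1]\times\mathbb T$ |
| $n^{-\alpha}$, $1/2<\alpha<1$ | uniform on the unit circle |
| $c/\sqrt{n\log n}$ | every limit point has mass in the open disc and none at $0$ |
| $n^{-\alpha}$, $0\le\alpha\le1/2$ | point mass at $0$ |

Formulas (3.7) and (3.10) need only $g_n\to1$. In the whole range $1/n\ll g_n-1\ll1$, the normalized traces of all fixed powers therefore tend to $0$. In the same range $\operatorname{tr}T^*T=n+o(n)$, because $\|TE_s\|\to1$ for most $s$, and so the singular values are clustered at $1$ by (3.7). Neither quantity sees the passage from the circle to the origin.

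**Example 2 (the symbols tested in [9]).** The polynomials $1+t+it^2$ and $1+4t^3-it^2$ are analytic in our sense. So are the rational and trigonometric symbols used in [9]. Their products are clustered at zero already for $g_n=1+n^{-1/2}$, and even for $g_n=1+(\log\log n)/\sqrt{n\log n}$. For $g_n=1+c/\sqrt{n\log n}$, adding almost any constant to both symbols gives a product that is not clustered at zero.

**Example 3 (the two thresholds differ).** Let $g_n=1+n^{-1/2}$. Every product with fixed analytic symbols is clustered at zero. Nevertheless, by Proposition 3.5, there are symbols $f_n$ bounded by $1$ for which $\{T_{n,g_n}(f_n)\}$ is not.

## 6. Conclusion and future works

The jump of $\theta_g$ between $g=1$ and $g=2$ hides a transition very close to $g=1$. For analytic symbols, the collapse to zero occurs at the scale $g-1\asymp(n\log n)^{-1/2}$. For clustering that is uniform over bounded symbols, it occurs at $g-1\asymp n^{-1/2}$. Both conditions are necessary and sufficient, in the senses of Theorems 3.1 and 3.3.

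Three questions are not settled here.

1. The symbols in Proposition 3.5 depend on $n$. We do not know whether a fixed bounded symbol can fail to cluster when $\tau_n\to\infty$ and $n(g_n-1)^2$ stays bounded.
2. Below the threshold we have identified the limit distribution only for the symbol $1$.
3. For $0<\tau<\infty$ we have not proved that $\mu_n$ converges. We conjecture that the limit is rotation invariant, with modulus $\exp\big(-\tau u/(2\log(1/u))\big)$, where $u$ has density $\log(1/u)$ on $(0,1)$. This would give equality in the upper bound of Theorem 3.2(b).
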